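# Semiparametric Logistic Regression under a Shape Constraint: A Sharp Smoothness Threshold for the Control Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logistic regression with a linear effect $\beta^TX$ of bounded control variables and an increasing effect $\psi(Z)$ of a scalar covariate. Throughout, the true $\psi$ has a positive continuous derivative, $Z$ has a positive continuous density $f_Z$ on a compact interval, and $E\,\mathrm{Var}(X\mid Z)$ is positive definite. Banerjee, Mukherjee and Mishra proved that the MLE of $\beta$ is efficient, with a $\chi^2$ likelihood ratio statistic, if the least favorable direction has a bounded derivative. We replace this hypothesis by a necessary and sufficient condition. When $\psi'/f_Z$ is Lipschitz, both conclusions hold if the conditional law of $X$ given $Z=z$ is Hölder continuous in total variation with exponent $\alpha>1/4$. The exponent is sharp, even with linear $\psi$, uniform $Z$ and a three-valued $X$. For each $0<\alpha<1/4$ we construct such a distribution under which the MLE has exact rate $n^{-(1+2\alpha)/3}$ and the coverage of the likelihood ratio interval tends to zero. For binary $X$ and Lipschitz $\psi'/f_Z$, a cancellation removes the need for any regularity of $P(X=1\mid Z=z)$. In all cases the likelihood ratio statistic for $\psi$ at an interior point is asymptotically equivalent to its version with $\beta$ known.

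**Keywords:** convex minorants, least favorable direction, likelihood ratio statistic, semiparametric binary regression, Wilks' theorem.

## 1 INTRODUCTION

A monotonicity constraint allows one to adjust for a continuous covariate without choosing a bandwidth. For a binary outcome $\Delta$, controls $X\in\mathbb R^d$ and a real covariate $Z$, the basic model is
$$P(\Delta=1\mid X,Z)=G(\beta^TX+\psi(Z)),\qquad G(y)=\frac{e^y}{1+e^y},\qquad \psi\text{ increasing}.\tag{1.1}$$
Banerjee, Mukherjee and Mishra (2009), henceforth BMM, developed likelihood inference for (1.1). Their likelihood ratio statistic (LRS) for $\beta$ has a $\chi^2_d$ limit, and their LRS for $\psi(z_0)$ has the limit $\mathbb D$ of Banerjee and Wellner (2001). They need only one continuous derivative of $\psi$. However, their technical assumption (A.6) also requires a bounded derivative of the least favorable direction $h$, a weighted conditional mean of $X$ given $Z$. The procedure never estimates $h$, so one might expect (A.6) to be removable.

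Differentiability or Lipschitz conditions on $h$ are customary; see Murphy and Van der Vaart (1997) for current status data, and Huang (2002) and Cheng (2009) for partly linear isotonic regression. For the related problem of linear functionals of the Grenander estimator, Söhl (2015) showed that Hölder smoothness above $1/2$ of the weight function suffices; see also Jankowski (2014).

The closest lower bound we know is that of Dai, Song, Barber and Raskutti (2020). They determine, up to logarithms, the worst-case *pointwise* bias of isotonic regression, using signals that depend on $n$. This does not settle the question for $\beta$, where the bias is integrated against $h$ and may cancel.

This paper determines how far (A.6) can be weakened. There are three main findings.

First, without (A.6) the MLE of $\beta$ acquires a deterministic bias $b_n$, and the conclusions of BMM about $\beta$ hold exactly when $\sqrt n\,b_n\to0$. The bias comes from an interaction between $h$ and a second function $\rho$, the ratio of $\psi'$ to the local Fisher information. We find all pairs of Hölder exponents $(\alpha,\gamma)$ of $(h,\rho)$ that guarantee $\sqrt n\,b_n\to0$. For positive exponents the condition is $\alpha+\gamma>1/2$.

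Second, both $h$ and $\rho$ inherit roughness from the law of $X$ given $Z$. Inference can therefore fail on data from one fixed, ordinary linear logistic regression. The threshold for that conditional law is $1/4$.

Third, this failure needs a control with at least three values. If $X$ is a binary treatment and $\psi'/f_Z$ is Lipschitz, a merely measurable propensity score does no harm.

Like Dai et al., we use Sakhanenko's coupling, a bound on the probability of a jump, and the unbiasedness of isotonic regression for a linear signal. The additional tools are an explicit formula for the response of a Brownian convex minorant to an oscillating drift, and an exact mean identity for its inverse process.

Section 2 describes the estimators and test statistics. Section 3 states the results, and the Appendix (Section 4) proves them.

## 2 PROFILE MLES AND LIKELIHOOD RATIOS

Let $(\Delta_i,X_i,Z_i)$, $i\le n$, be an i.i.d. sample from (1.1) with parameters $(\beta_0,\psi_0)$, relabelled so that $Z_1<\dots<Z_n$. For fixed $\beta$, let $\hat u^\beta$ maximize
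$$l_n(\beta,u)=\sum_{i=1}^n\big[\Delta_i\log G(\beta^TX_i+u_i)+(1-\Delta_i)\log(1-G(\beta^TX_i+u_i))\big]$$
over $-\infty\le u_1\le\dots\le u_n\le\infty$. Infinite entries occur exactly on an initial run of zeros and a final run of ones among the $\Delta_i$.

Put $\hat\mu_i^\beta=G(\beta^TX_i+\hat u_i^\beta)$. We call $k$ a *jump* if $\hat u_k^\beta<\hat u^\beta_{k+1}$. The jumps divide the indices into *blocks*. The Kuhn–Tucker conditions are
$$R_k^\beta:=\sum_{i\le k}(\Delta_i-\hat\mu_i^\beta)\ge0,\quad\text{with equality at jumps and at }k=n.\tag{2.1}$$

We also have $\hat u_k^\beta=\max_{j\le k}\min_{l\ge k}\theta_{jl}$, where $\theta_{jl}$ solves $\sum_{i=j}^l(\Delta_i-G(\beta^TX_i+\theta))=0$; see Robertson, Wright and Dykstra (1988). Hence the finite entries satisfy
$$|\hat u_k^\beta-\hat u_k^{\beta'}|\le\max_i|X_i|\,|\beta-\beta'|.\tag{2.2}$$

### 2.1 The Statistic for $\beta$

The profile log-likelihood $pl(\beta)=l_n(\beta,\hat u^\beta)$ is concave, with gradient
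$$U(\beta)=\sum_iX_i(\Delta_i-\hat\mu_i^\beta).$$
Let $\hat\beta_n$ be its maximizer, and put $\mathrm{lrtbeta}_n=2(pl(\hat\beta_n)-pl(\beta_0))$.

### 2.2 The Statistic for $\psi$ at a Point

Fix $z_0$ and let $\theta_0=\psi_0(z_0)$. Under the constraint $\psi(z_0)=\theta_0$, one solves the isotonic problem separately on each side of $z_0$. The left solution is then truncated from above at $\theta_0$, and the right solution from below (BMM, Section 2.2).

The resulting profile log-likelihood $pl_0$ is concave, and its gradient has the same form as $U$. With $\tilde\beta_n$ its maximizer, put
$$\mathrm{lrtpsi}_n=2(pl(\hat\beta_n)-pl_0(\tilde\beta_n)),\qquad L_n(\beta)=2(pl(\beta)-pl_0(\beta)).$$
Thus $L_n(\beta_0)$ is the LRS available when $\beta_0$ is known.

## 3 ASYMPTOTIC RESULTS

The distribution of $(\Delta,X,Z)$ does not change with $n$. We assume the following, all of which are implied by (A.1)–(A.5) of BMM.

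**(B.1)** $X$ is bounded and $E\,\mathrm{Var}(X\mid Z)$ is positive definite.

**(B.2)** $Z$ has support $[\sigma,\tau]$ and a continuous positive density $f_Z$ there.

**(B.3)** $\psi_0$ has a continuous positive derivative on $[\sigma,\tau]$.

Write $\mu=G(\beta_0^TX+\psi_0(Z))$ and $w=\mu(1-\mu)$, and define
$$h(z)=\frac{E(Xw\mid Z=z)}{E(w\mid Z=z)},\qquad C(z)=f_Z(z)E(w\mid Z=z),\qquad \rho(z)=\frac{\psi_0'(z)}{C(z)}.$$
Here $h$ is the function $h^{\star\star}$ of BMM. The efficient score is $\tilde l=(X-h(Z))(\Delta-\mu)$, and its covariance matrix $\tilde I_0$ is positive definite. The functions $C$ and $\rho$ are bounded away from $0$ and $\infty$, but need not be continuous.

We pass to the *information scale* $s(z)=\int_\sigma^zC$, a bi-Lipschitz map onto an interval $[0,S]$. From now on $h$ and $\rho$ are functions of $s$, and $\psi(s)$ denotes $\psi_0$ on this scale, so that $d\psi/ds=\rho$. Extend $\rho$ measurably to $\mathbb R$, bounded away from $0$ and $\infty$, and extend $\psi$ accordingly.

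With $W$ a two-sided Brownian motion, set
$$Y_n(s)=\Psi(s)+n^{-1/2}W(s),\qquad \Psi(s)=\int_0^s\psi.$$
Let $\hat Y_n$ be the greatest convex minorant (GCM) of $Y_n$ on $\mathbb R$, with right derivative $g_n$. Define the deterministic quantities
$$B_n(s)=Eg_n(s)-\psi(s),\qquad b_n=-\int_0^Sh(s)B_n(s)\,ds.\tag{3.1}$$
By Lemma 4.1(ii) below, the choice of extension affects $b_n$ only by $O(n^{-2/3})$.

**Theorem 3.1** *Under (B.1)–(B.3), $b_n=o(n^{-1/3})$ and*
$$\hat\beta_n-\beta_0=\tilde I_0^{-1}(\mathbb P_n\tilde l+b_n)+o_p(n^{-1/2}+|b_n|),$$
$$\mathrm{lrtbeta}_n=n(\mathbb P_n\tilde l+b_n)^T\tilde I_0^{-1}(\mathbb P_n\tilde l+b_n)+o_p(1+n|b_n|^2),$$
*where $\mathbb P_n$ is the empirical measure. In particular, each of the statements*
$$\sqrt n(\hat\beta_n-\beta_0)\to_dN(0,\tilde I_0^{-1}),\qquad \mathrm{lrtbeta}_n\to_d\chi^2_d\tag{3.2}$$
*holds if and only if $\sqrt n\,b_n\to0$.*

For $0<\alpha\le1$ let $\mathcal H^\alpha$ denote the $\alpha$-Hölder functions, and let $\mathcal H^0$ denote the bounded measurable functions. These classes are the same on both scales.

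**Theorem 3.2** *Assume (B.1)–(B.3).*

*(a) Let $h\in\mathcal H^\alpha$ and $\rho\in\mathcal H^\gamma$. Then (3.2) holds if $\alpha+\gamma>1/2$, and also if $(\alpha,\gamma)$ is $(1/2,0)$ or $(0,1/2)$. If $\alpha+\gamma\le1/2$, then $b_n=O(n^{-(1+\alpha+\gamma)/3})$.*

*(b) Let $\psi_0'/f_Z$ be Lipschitz, and let $z\mapsto\mathcal L(X\mid Z=z)$ be $\alpha$-Hölder in total variation for some $\alpha>1/4$. Then (3.2) holds.*

*(c) Let $\psi_0'/f_Z$ be Lipschitz and $X\in\{0,1\}$. Then $b_n=O(n^{-5/9})$, so (3.2) holds with no further condition on $P(X=1\mid Z=z)$.*

The next theorem shows that no other pair of exponents can be added in (a), that $1/4$ cannot be reached in (b), and that (c) does not extend to three values.

**Theorem 3.3** *Let $\alpha,\gamma>0$ and $\alpha+\gamma\le1/2$. There is a distribution satisfying (B.1)–(B.3) with the following properties:*

- *$Z$ is uniform on $[1,2]$, $\psi_0$ is linear, and $X\in\{-1,0,1\}$;*
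- *$h\in\mathcal H^\alpha$ and $\rho\in\mathcal H^\gamma$;*
- *the functions $P(X=x\mid Z=\cdot)$ lie in $\mathcal H^{\alpha\wedge\gamma}$ and are bounded away from zero;*
- *$b_n=(\Theta(n)+o(1))\,n^{-(1+\alpha+\gamma)/3}$, where $\Theta$, given in (4.11), is continuous and positive and satisfies $\Theta(8n)=\Theta(n)$.*

*If $\alpha+\gamma<1/2$, then under this distribution*
$$n^{(1+\alpha+\gamma)/3}(\hat\beta_n-\beta_0)=\frac{\Theta(n)}{\tilde I_0}+o_p(1),\qquad \frac{\mathrm{lrtbeta}_n}{n^{(1-2\alpha-2\gamma)/3}}=\frac{\Theta(n)^2}{\tilde I_0}+o_p(1).$$
*If $\alpha+\gamma=1/2$, the Kolmogorov distance between the law of $\mathrm{lrtbeta}_n$ and the noncentral $\chi_1^2$ law with noncentrality $\Theta(n)^2/\tilde I_0$ tends to zero.*

Since $\alpha+\gamma$ can be arbitrarily small, the general rate $o_p(n^{-1/3})$ from Theorem 3.1 cannot be improved by any power of $n$. That rate is nevertheless enough for inference on $\psi$.

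**Theorem 3.4** *Under (B.1)–(B.3), for $z_0\in(\sigma,\tau)$, $\mathrm{lrtpsi}_n=L_n(\beta_0)+o_p(1)$.*

**Consequences for confidence sets:** In the examples of Theorem 3.3, the $\chi^2$-calibrated interval for $\beta_0$ has coverage tending to zero when $\alpha+\gamma<1/2$. When $\alpha+\gamma=1/2$, the upper limit of its coverage is strictly below the nominal level.

In contrast, the derivation of $L_n(\beta_0)\to_d\mathbb D$ in Section 4.2 of BMM uses continuity of $C$ at $z_0$ but not (A.6), and $C$ is continuous in our examples. By Theorem 3.4, their interval for $\psi_0(z_0)$ thus remains valid on the very data for which their interval for $\beta_0$ fails.

**Remark 1:** The slow rate is a defect of the MLE and not of the model. Pair consecutive observations and maximize the conditional logistic likelihood of the discordant pairs, as in the pairwise difference method of Honoré and Powell (2005). Given the design, the score at $\beta_0$ has variance $O(n)$ and mean $O(\sum_i(\psi_0(Z_{2i})-\psi_0(Z_{2i-1})))=O(1)$. By (B.1) the curvature is of order $n$. This estimator is therefore $\sqrt n$-consistent under (B.1)–(B.3).

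**Remark 2:** In their Section 3, BMM also restrict $\beta$ to a bounded neighborhood of $\beta_0$ and cap $\psi$ at a level above $\psi_0(\tau)$. By Lemma 4.2(i), the cap changes only $O_p(\log^2n)$ fitted values, and hence changes the profile score by $O_p(\log^2n)$. Our results apply to that version too. We do not treat other link functions.

## 4 APPENDIX

Throughout, $\delta=n^{-1/3}$. The letters $K,K',c_1,c_2,\dots$ denote positive constants that do not depend on $n$, and $K$ may change from line to line.

### 4.1 The Gaussian Model

Choose $r_\pm>0$ such that $\rho$ takes values in $[2r_-,r_+/2]$. Let $\mathcal R$ be the set of measurable $r:\mathbb R\to[r_-,r_+]$. For bounded $q$ put
$$A_q(x)=\int_0^x\!\!\int_0^yq(t)\,dt\,dy,\qquad \|q\|_*=\int e^{-|x|}|q(x)|\,dx.$$
For $r\in\mathcal R$, let $\hat Y^r$ be the GCM of $Y^r=W+A_r$. Define
$$M[r]=-E\hat Y^r(0),\qquad \Gamma[r]=E(\hat Y^r)'(0+).$$

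For a constant $c$, the law of the iterated logarithm shows that the contact set $\{Y^c=\hat Y^c\}$ almost surely omits $0$. Let $\Lambda_c$ be the length of its complementary interval containing $0$, and set
$$k_c(\xi)=\xi^{-2}E\left[1-\frac{\sin^2(\xi\Lambda_c/2)}{(\xi\Lambda_c/2)^2}\right],\qquad\xi>0.$$

**Lemma 4.1** *The following hold uniformly in $r\in\mathcal R$ and $c\in[2r_-,r_+/2]$.*

*(i) Let $F$ be $\hat Y^r(0)$ or $(\hat Y^r)'(0+)$. For $j\ge1$ let $F_j$ be its analogue for the GCM on $[-j,j]$. Then $P(|F|\ge x)\le Ke^{-x}$ and $\|F-F_j\|_{L_2}\le Ke^{-3j}$.*

*(ii) Let $\Phi$ be $M$ or $\Gamma$, and let $r+q\in\mathcal R$. Then $\theta\mapsto\Phi[r+\theta q]$ is twice continuously differentiable on $[0,1]$, with $k$th derivative bounded by $K\|q\|_*^k$ for $k=1,2$. Moreover $\Gamma[c]=0$.*

*(iii) If $c+q\in\mathcal R$, then $M[c+q]=M[c]-T_cq+O(\|q\|_*^2)$. Here $T_c$ is linear, $|T_cq|\le K\sup|q|$, and*
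$$T_c\cos(\xi\,\cdot+\varphi)=k_c(\xi)\cos\varphi.$$
*The function $k_c(\xi)$ is jointly continuous, and $0<k_c(\xi)\le K\wedge\xi^{-2}$.*

**Proof:** (i) Let $\Xi=\sup_x(|W(x)|-r_-x^2/4)$. The reflection principle on dyadic intervals gives $P(\Xi>x)\le K\exp(-c_1x^{3/2})$. We have
$$r_-x^2/4-\Xi\le Y^r(x)\le Kx^2+\Xi.$$
The lower bound is convex, so every minorant under consideration obeys both bounds. Its supporting lines at points of $[-1/2,1/2]$ therefore have slope and intercept bounded by $K(1+\Xi)$. These lines lie strictly below $Y^r$ for $|x|\ge K'(1+\Xi)$.

Thus $|F|,|F_j|\le K(1+\Xi)$, and $F=F_j$ once $j\ge K'(1+\Xi)$. This proves (i). It also shows that $\Lambda_c\le2K'(1+\Xi)$.

(ii) Write $F=\sum_{j\ge1}(F_j-F_{j-1})$ with $F_0=0$. The $j$th summand is a fixed functional of the path on $[-j,j]$, with $L_2$ norm at most $Ke^{-3j}$ under every drift from $\mathcal R$. On $[-j,j]$, the shift $A_q$ has Cameron–Martin norm at most $\sqrt{2j}\,e^j\|q\|_*$.

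Differentiate the Cameron–Martin density and apply the Cauchy–Schwarz inequality. The $k$th derivative of the mean of the $j$th summand is then at most
$$\sqrt{k!}\,Ke^{-3j}\big(\sqrt{2j}\,e^j\|q\|_*\big)^k,$$
which is summable for $k\le2$. The reflection $x\mapsto-x$ gives $\Gamma[c]=0$.

(iii) Let $x_-<0<x_+$ be the contact points of $Y^c$ nearest to $0$, and define
$$T_cq=E\,\frac{x_+A_q(x_-)-x_-A_q(x_+)}{x_+-x_-}.$$
A GCM lies below every chord, so $M[c+\theta q]\ge M[c]-\theta T_cq$ for small $\theta$ of either sign. The derivative at $\theta=0$ exists by (ii), and must therefore equal $-T_cq$. The remainder bound also follows from (ii).

The contact set of $Y^c$ is stationary, since $x\mapsto Y^c(x+y)-Y^c(y)-cyx$ has the law of $Y^c$. Hence $-x_-/\Lambda_c$ is uniform on $(0,1)$ and independent of $\Lambda_c$.

For $q=\cos(\xi\,\cdot+\varphi)$ we have $A_q(x)=\xi^{-2}(\cos\varphi-\cos(\xi x+\varphi)-\xi x\sin\varphi)$. The linear term does not contribute to $T_cq$, and averaging over the uniform variable gives
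$$T_cq=\frac{\cos\varphi}{\xi^2}\,E\Big[1-2\int_0^1(1-v)\cos(\xi\Lambda_cv)\,dv\Big]=k_c(\xi)\cos\varphi.$$
The remaining claims follow from $\Lambda_c=_dc^{-2/3}\Lambda_1$, $\Lambda_1>0$ and $E\Lambda_1^2<\infty$. □

We now return to the original scale. Let $Q_n=Y_n-\hat Y_n$, $m_n=EQ_n$ and $\rho_s=\rho(s+\delta\,\cdot)$. Then $m_n'=-B_n$, and Brownian scaling gives
$$m_n(s)=\delta^2M[\rho_s],\qquad B_n(s)=\delta\,\Gamma[\rho_s].$$
Lemma 4.1 yields
$$0\le m_n\le K\delta^2,\qquad|B_n(s)|\le K\delta\|\rho_s-\rho(s)\|_*,\qquad|m_n(s)-m_n(t)|\le K\delta^2\|\rho_s-\rho_t\|_*.\tag{4.1}$$

By Lemma 4.1(i) and independence of Brownian increments, $|\mathrm{Cov}(g_n(s),g_n(t))|\le K\delta^2e^{-|s-t|/\delta}$. Therefore
$$\mathrm{Var}\Big(\int_0^Su\,g_n\Big)\le Kn^{-1}\|u\|_2^2.\tag{4.2}$$

Finally, $g_n(s+t)$ is distributed as the slope at $s$ for the signal $\psi(\cdot+t)$. For $t\ge0$ this signal is at most $\psi+r_+t$. By the max–min formula the slope is monotone in the signal, so
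$$0\le Eg_n(s+t)-Eg_n(s)\le r_+t.\tag{4.3}$$

### 4.2 Further Details about the Profile MLE

Write $\psi_i=\psi_0(Z_i)$, $\varepsilon_i=\Delta_i-\mu_i$ and $k_*=\min(k,n+1-k)$. The *design* is the collection of all $(X_i,Z_i)$.

**Lemma 4.2** *With probability tending to one, (i) and (ii) hold simultaneously for all $|\beta-\beta_0|\le\delta$.*

*(i) $|\hat\mu_k^\beta-\mu_k|\le K(\delta+k_*^{-1/2})\log n$ for all $k$. The same bound holds for $|\hat u_k^\beta-\psi_k|$ when $k_*\ge4\log^2n$.*

*(ii) Each block has at most $Kn^{2/3}\log n$ elements, and $\max_kR_k^\beta\le Kn^{1/3}\log^2n$.*

*(iii) Let $N_n$ be the largest number, over these $\beta$, of jumps $k$ with $k_*\ge3n^{2/3}$. Then $N_n=O_p(n^{1/3}\log^2n)$.*

**Proof:** Condition on a design for which the empirical distribution function of $Z$ is uniformly within $n^{-2/5}$ of the true one. Such designs have probability tending to one.

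(i) Let $\delta\le x\le1$. Put $p=\min(\lceil c_2nx\rceil,n+1-k)$ and $l=k+p-1$, with $c_2$ so small that $\psi_l\le\psi_k+x/2$. Suppose $\hat u_k^{\beta_0}>\psi_k+x$, and let $j$ be the first index of the block of $k$. By (2.1),
$$\sum_{i=j}^l\varepsilon_i\ge\sum_{i=j}^l(\hat\mu_i^{\beta_0}-\mu_i)\ge c_3x(l-j+1),\qquad l-j+1\ge p.$$
The maximal inequality for Hoeffding's exponential supermartingale, run backwards from $l$, bounds the probability that such a $j$ exists by $\exp(-2c_3^2x^2p)$. The lower tail is symmetric, so
$$P(|\hat u_k^{\beta_0}-\psi_k|>x\mid\text{design})\le2\exp\{-c_4x^2\min(nx,k_*)\}.\tag{4.4}$$
A union bound and (2.2) prove (i). The bound on $\hat\mu_k^\beta$ is trivial when $k_*<4\log^2n$.

(ii) By (i), $\psi_k$ varies by at most $K\delta\log n$ over those indices of a block that have $k_*\ge n^{2/3}$. Since $\psi_0'$ is bounded below, this bounds the block lengths.

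By Hoeffding's inequality, with probability tending to one, $|\sum_{i\in I}\varepsilon_i|\le|I|^{1/2}\log n$ for all index intervals $I$. Summing from the start of the block of $k$ and using (i) bounds $R_k^\beta$.

(iii) Let $\eta=K\delta\log n$ and $r=\lfloor n^{2/3}\rfloor$. On the event in (i), a jump at $k$ with $k_*\ge3n^{2/3}$ forces, by (2.1),
$$\xi_j:=\sum_{i=k+1}^{k+j}(\varepsilon_i+\eta)\ge0\quad\text{and}\quad\sum_{i=k-j+1}^k(\eta-\varepsilon_i)\ge0\qquad\text{for all }j\le r.$$
These two events are conditionally independent and do not involve $\beta$. It suffices to show that each has probability $O(\eta)$, for the expected number of such $k$ is then $O(n\eta^2)$.

Let $w_->0$ be a lower bound for $w$, and define $\lambda$ by $(\lambda+1)\eta=w_-/2$. Let $\nu$ be the smaller of $r$ and the exit time of $\xi_j$ from $[0,\lambda]$. Then $-1\le\xi_\nu\le\lambda+2$ and $E\xi_\nu=\eta E\nu$. Before time $\nu$, the process $\xi_j^2$ has drift at least $w_-$. Hence
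$$w_-E\nu\le E\xi_\nu^2\le(\lambda+1)E\xi_\nu+\lambda+2=\tfrac12w_-E\nu+\lambda+2.$$
It follows that $E\nu\le K/\eta$ and $E\xi_\nu\le K$. By Markov's inequality, the first event has probability at most
$$P(\xi_\nu>\lambda)+P(\nu=r)\le K\eta+K/(\eta r)\le K\eta.$$
The second event is treated in the same way. □

**Lemma 4.3** *Uniformly in $|t|\le\delta$, $U(\beta_0+t)=U(\beta_0)-n\tilde I_0t+o_p(n|t|)$.*

**Proof:** At each $\beta$, $U(\beta)$ equals the profile score of the model with a free intercept on each finite block of $\hat u^\beta$. For a fixed partition, that score is smooth in $\beta$. Its Jacobian $-H$ satisfies, for unit vectors $v$,
$$v^THv=\min_a\sum_i\hat w_i(v^TX_i-a_i)^2,\qquad\hat w_i=\hat\mu_i^\beta(1-\hat\mu_i^\beta),$$
where $a$ ranges over vectors that are constant on blocks.

There are finitely many partitions, and $U$ is Lipschitz by (2.2). Along any segment, the derivative of $U$ is therefore given almost everywhere by $-H$ for the current partition. It remains to show that $H/n\to_p\tilde I_0$ uniformly.

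By Lemma 4.2(i), replacing $\hat w_i$ by $w_i$ changes the minimum by $o_p(n)$. Let $\|a\|_w^2=\sum w_ia_i^2$, and let $\Pi$ be the corresponding orthogonal projection onto the block-constant vectors. We must evaluate $\|(1-\Pi)v^TX\|_w^2$. Split $X_i=(X_i-h(Z_i))+h(Z_i)$.

Blocks have vanishing diameter in $z$, and $h$ can be approximated in $L_2$ by continuous functions. Hence $\|(1-\Pi)v^Th\|_w^2=o_p(n)$.

Given the $Z_i$, the vectors $w_i(X_i-h(Z_i))$ are independent, bounded and centered. By Hoeffding's inequality over all index intervals, $\|\Pi v^T(X-h)\|_w^2$ is at most $K\log^2n$ times the number of blocks. By Lemma 4.2(iii), this is $o_p(n)$.

Both bounds are uniform in $\beta$ and $v$, and $n^{-1}\|v^T(X-h)\|_w^2\to_pv^T\tilde I_0v$. □

**Lemma 4.4** *$U(\beta_0)=n\mathbb P_n\tilde l+nb_n+o_p(\sqrt n)$.*

**Proof:** We work with one coordinate of $X$ and drop the superscript $\beta_0$. Put $s_k=s(Z_k)$, and let $\hat\psi=\hat u_k$ on $[s_k,s_{k+1})$. Set
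$$J=[\delta\log n,\;S-\delta\log n],\qquad J'=[\tfrac12\delta\log n,\;S-\tfrac12\delta\log n].$$
Fix a step function $h^\circ$ and let $u=h-h^\circ$. Below, factors written $O_p(1)$ are tight uniformly in $h^\circ$. The $o_p$ terms may depend on $h^\circ$.

*Step 1: linearization.* The sum $\sum_ih^\circ(s_i)(\Delta_i-\hat\mu_i)$ is a combination of finitely many $R_k$, so it is $o_p(\sqrt n)$. By Lemma 4.2(i), both
$$\sum_{s_i\notin J}|\hat\mu_i-\mu_i|\qquad\text{and}\qquad\sum_{s_i\in J}|\hat\mu_i-\mu_i-w_i(\hat u_i-\psi_i)|$$
are $O_p(n^{1/3}\log^2n)$.

The function $(\hat\psi-\psi)1_J$ tends uniformly to zero and has bounded variation, with probability tending to one. The functions $(x-h^\circ)w\phi$, with $\phi$ in a ball of the bounded variation norm, form a Donsker class (Van der Vaart and Wellner, 1996, Theorem 2.7.5 and Example 2.10.10). Their means are $\int u\phi\,ds$. Also, $\sum u(s_i)\varepsilon_i$ has variance $n\|u\|_2^2$. Asymptotic equicontinuity therefore gives
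$$U(\beta_0)=n\mathbb P_n\tilde l-n\int_Ju(\hat\psi-\psi)+\sqrt n\,\{O_p(1)\|u\|_2+o_p(1)\}.\tag{4.5}$$

*Step 2: coupling.* Let $v_k=n^{-1}\sum_{i\le k}w_i$, so that $\max_k|v_k-s_k|=O_p(n^{-1/2})$. Put $\bar\psi=\hat u_k$ on $[v_{k-1},v_k)$. Let $\mathcal E$ and $R$ be the piecewise linear functions with values $n^{-1}\sum_{i\le k}\varepsilon_i$ and $R_k/n$ at $v_k$.

We use the following case of the theorem of Sakhanenko (1984). Independent centered variables $\varepsilon_1,\dots,\varepsilon_n$ bounded by one can be coupled with independent centered normal variables $\varepsilon_i'$ of the same variances so that
$$E\exp\Big(c_5\max_k\Big|\sum_{i\le k}(\varepsilon_i-\varepsilon_i')\Big|\Big)\le1+n,$$
where $c_5$ is universal. Applying this given the design, and using the Brownian modulus of continuity between grid points, we construct $W$ with
$$\zeta:=\sup_{[0,v_n]}|\mathcal E-n^{-1/2}W|=O_p(n^{-1}\log n).$$

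Let $D=(\mathcal E-R)-(\hat Y_n-\Psi)$ and $\phi=\bar\psi-g_n$. On $(v_{k-1},v_k)$ we have $(\mathcal E-R)'=(\hat\mu_k-\mu_k)/w_k$, which on $J'$ equals $\hat u_k-\psi_k+O_p(\delta^2\log^2n)$. So $D$ is absolutely continuous, and on $J'$
$$|D'-\phi|\le e_n=O_p(n^{-1/2}),\qquad|D-(Q_n-R)|\le\zeta.\tag{4.6}$$

Both $R$ and $Q_n$ are nonnegative. At a jump of $\bar\psi$ we have $R=0$, and hence $D\ge-\zeta$. At a point where $g_n$ is not locally constant we have $Q_n=0$, and hence $D\le\zeta$.

The function $\phi$ is nonincreasing between jumps of $\bar\psi$, so $\{\phi>e_n\}\cap J'$ has at most $N_n+1$ components. Apart from the endpoints of $J'$, a component begins at a jump $y$ of $\bar\psi$ and ends at a point $y'$ where $g_n$ is not locally constant. By (4.6),
$$\int_y^{y'}(\phi-e_n)\le D(y')-D(y)\le2\zeta.$$
The components of $\{\phi<-e_n\}$ obey the same bound, with the roles of the two endpoints exchanged. At the endpoints of $J'$, Lemma 4.2(ii) and (4.1) give $|D|=O_p(\delta^2\log^2n)$. Consequently
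$$\int_{J'}(|\phi|-e_n)_+\le4(N_n+1)\zeta+O_p(\delta^2\log^2n)=o_p(n^{-1/2}).\tag{4.7}$$

*Step 3: removing the random time change.* Let $t=K'n^{-1/2}$. For large $K'$, with probability as close to one as desired, $\bar\psi(s-t)\le\hat\psi(s)\le\bar\psi(s+t)$ on $J$. On that event,
$$|\hat\psi(s)-g_n(s)|\le|\phi(s+t)|+|\phi(s-t)|+g_n(s+t)-g_n(s-t).$$
Now (4.7) and (4.3) give
$$\sqrt n\int_J|u|\,|\hat\psi-g_n|\le O_p(1)\|u\|_1+o_p(1).$$
Combining this with (4.2),
$$\sqrt n\int_Ju(\hat\psi-\psi)=\sqrt n\int_JuB_n+O_p(1)\|u\|_2+o_p(1).$$

By (4.1), $|B_n|\le K\delta$, and the integral of $B_n$ over any interval is $O(\delta^2)$. So $\int_JuB_n=-b_n+O(\delta^2\log n)$. Substitute into (4.5), let $n\to\infty$, and then let $\|u\|_2\to0$. □

### 4.3 Proof of Theorem 3.1

For every step function $h^\circ$, (4.1) gives $|b_n|\le K\delta\|h-h^\circ\|_1+O(\delta^2)$. Thus $b_n=o(\delta)$, and $U(\beta_0)=o_p(n\delta)$ by Lemma 4.4.

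Integrating Lemma 4.3 gives, uniformly in $|t|\le\delta$,
$$pl(\beta_0+t)-pl(\beta_0)=t^TU(\beta_0)-\tfrac n2\,t^T\tilde I_0t+o_p(n|t|^2).\tag{4.8}$$
With probability tending to one this is negative on the sphere $|t|=\delta$. By concavity, $\hat\beta_n$ then exists and lies inside the ball. Solving $U(\hat\beta_n)=0$ gives
$$\hat\beta_n-\beta_0=(\tilde I_0^{-1}+o_p(1))\,U(\beta_0)/n.$$
Both expansions now follow from Lemma 4.4 and (4.8).

If $\sqrt n\,b_n\to0$, the expansions yield (3.2). Otherwise, along a subsequence, $\sqrt n\,b_n$ has a nonzero limit or diverges in norm. In either case both statements in (3.2) fail. □

### 4.4 Proof of Theorem 3.2

**Part (a).** We use a dyadic summation like that for the integral of Young (1936). Outside $[0,S]$, set $h=0$ and take $\rho$ constant. Then $b_n=\int_{\mathbb R}hm_n'$.

Write $\nabla_tf(s)=f(s+t)-f(s)$ and $\omega_p(f;\ell)=\sup_{0<t\le\ell}\|\nabla_tf\|_{L_p[0,S-t]}$. Put
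$$\omega(\ell)=\min\{\omega_\infty(h;\ell)\,\omega_1(\rho;\ell),\ \omega_1(h;\ell)\,\omega_\infty(\rho;\ell)\}.$$
Then $\omega(\ell)=O(\ell^{\alpha+\gamma})$. If $\alpha\gamma=0$, continuity of translation in $L_1$ improves this to $o(\ell^{\alpha+\gamma})$.

For $0<t,t'\le\ell$ and any $y$,
$$\int|\nabla_th(s)|\,|\nabla_{t'}\rho(s+y)|\,ds\le\omega(\ell)+K\ell,\tag{4.9}$$
where the last term accounts for increments that straddle $0$ or $S$.

Let $h_\ell(s)=\ell^{-1}\int_s^{s+\ell}h$. Since $h_\ell-h_{2\ell}=-\frac12\nabla_\ell h_\ell$, integration by parts gives
$$\int(h_\ell-h_{2\ell})m_n'=-\frac1{2\ell}\int\nabla_\ell h(s+\ell)\,\nabla_\ell m_n(s)\,ds.$$
By (4.1) and (4.9), this is at most $K\delta^2(1+\omega(\ell)/\ell)$ in norm.

The same bound with $\ell=\delta$ holds for $\int(h-h_\delta)m_n'$. To see this, use $|h-h_\delta|\le\delta^{-1}\int_0^\delta|\nabla_th|\,dt$ and the bound on $B_n$ in (4.1). Then split $\rho(s+\delta x)-\rho(s)$ into at most $1+|x|$ increments of length at most $\delta$, and apply (4.9).

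For $\ell\in[1,2]$ we have $|\int h_\ell m_n'|=|\int h_\ell'm_n|\le K\delta^2$. Telescoping over $\ell=2^j\delta$ gives
$$|b_n|\le K\delta^2\sum_{j\ge0:\,2^j\delta\le2}\Big(1+\frac{\omega(2^j\delta)}{2^j\delta}\Big).$$
If $\omega(\ell)=o(\ell^{1/2})$, the right side is $o(\delta^{3/2})=o(n^{-1/2})$. If $\alpha+\gamma\le1/2$, it is $O(\delta^{1+\alpha+\gamma})$.

**Part (b).** Here $h$ and $\rho$ both lie in $\mathcal H^\alpha$, so (a) applies.

**Part (c).** The cancellation rests on the next lemma, which needs no regularity of $\rho$. Identities for the location of an extremum obtained by perturbing the drift, as in its proof, appear in Pimentel (2014).

**Lemma 4.5** *Let $V(a)$ be the smallest minimizer of $Y_n(s)-as$. Then $E\psi(V(a))=a$ for every $a$. Moreover, $|\int_I\rho B_n|\le K\delta^2$ for every bounded interval $I$.*

**Proof:** Put $\Psi_a(s)=\Psi(s)-as$. Brownian increments are stationary and centered, so
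$$E\min_s\{\Psi_a(s+t)+n^{-1/2}W(s)\}$$
does not depend on $t$. Evaluating the function in braces at $s=V(a)$ shows that $E\Psi_a(V(a)+t)\ge E\Psi_a(V(a))$ for all $t$. Differentiating at $t=0$ proves the first claim. The quadratic bounds in the proof of Lemma 4.1(i) supply all the moments needed.

By the switching relation, $g_n(s)\ge a$ if and only if $V(a)\le s$. Hence
$$F(a,y):=P\{g_n(\psi^{-1}(y))\ge a\}-1\{y\ge a\}=P\{\psi(V(a))\le y\}-1\{a\le y\}.$$
The first form gives $\int F(a,y)\,da=B_n(\psi^{-1}(y))$ and, by Lemma 4.1(i), $|F(a,y)|\le Ke^{-|a-y|/\delta}$. The second form gives $\int F(a,y)\,dy=a-E\psi(V(a))=0$. With $I'=\psi(I)$, we conclude that
$$\int_I\rho B_n=\iint_{y\in I'}F=\iint_{y\in I',\,a\notin I'}F-\iint_{y\notin I',\,a\in I'}F=O(\delta^2).\qquad\square$$

Now let $X\in\{0,1\}$ and put $w_x=G'(\beta_0x+\psi)$. The definition of $h$ gives
$$\frac h{w_1}+\frac{1-h}{w_0}=\frac1{E(w\mid Z)}.$$
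Since $1/G'(y)=2+2\cosh y$, it follows that on $[0,S]$
$$\rho=\kappa_0+\kappa_1h,\qquad\kappa_0=\frac{\psi_0'}{f_Zw_0},\qquad\kappa_1=\frac{4\psi_0'}{f_Z}\sinh\frac{\beta_0}2\,\sinh\Big(\psi+\frac{\beta_0}2\Big).\tag{4.10}$$
The functions $\kappa_0$ and $\kappa_1$ are Lipschitz.

If $\beta_0=0$, then $\rho$ is Lipschitz on $[0,S]$, and (4.1) gives $b_n=O(\delta^2)$.

Otherwise define $s^*\in\mathbb R$ by $\psi(s^*)=-\beta_0/2$. Then $|\kappa_1(s)|$ is of exact order $|s-s^*|$ on $[0,S]$. Put $\ell=\delta^{1/3}$ and split $[0,S]$ into two regions.

Where $|s-s^*|\ge\ell$, write $h=\rho/\kappa_1-\kappa_0/\kappa_1$. There $1/\kappa_1$ and $\kappa_0/\kappa_1$ have supremum norm and total variation $O(1/\ell)$. The primitives of $\rho B_n$ and $B_n$ are $O(\delta^2)$, by Lemma 4.5 and (4.1). Integration by parts shows that this region contributes $O(\delta^2/\ell)$ to $b_n$.

Where $|s-s^*|<\ell$, (4.10) gives $|\rho(t)-\rho(s)|\le K(|t-s|+\ell)$ for $t\in[0,S]$. By (4.1),
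$$|B_n(s)|\le K\delta\big(\ell+e^{-s/\delta}+e^{-(S-s)/\delta}\big),$$
so this region contributes $O(\delta\ell^2+\delta^2)$.

Altogether $b_n=O(\delta^{5/3})=O(n^{-5/9})$. □

### 4.5 Proof of Theorem 3.3

*The distribution.* For a small $a>0$, take $\beta_0=\log3$, $\psi_0(z)=az$, and $Z$ uniform on $[1,2]$. Define on $\mathbb R$
$$\rho(s)=5a+a^2\sum_{j\ge0}2^{-j\gamma}\cos(2^js),\qquad h(s)=a\sum_{j\ge0}2^{-j\alpha}\sin(2^js).$$
These Weierstrass functions lie in $\mathcal H^\gamma$ and $\mathcal H^\alpha$ respectively. Put $z(s)=1+a^{-1}\int_0^s\rho$, and define $S$ by $z(S)=2$.

At $z=z(s)$, let $w_x=G'(\beta_0x+az)$. Determine $p_x=P(X=x\mid Z=z)$ for $x\in\{-1,0,1\}$ from
$$\sum_xp_x=1,\qquad\sum_xp_xw_x=\frac a{\rho(s)},\qquad\sum_xxp_xw_x=\frac{a\,h(s)}{\rho(s)}.$$

As $a\to0$, uniformly in $z$, the vector $(w_{-1},w_0,w_1)$ tends to $(\frac3{16},\frac14,\frac3{16})$ and the right sides tend to $(1,\frac15,0)$. The limiting system is nonsingular, with solution $(\frac25,\frac15,\frac25)$. For a small fixed $a$, the $p_x$ are therefore bounded away from zero and lie in $\mathcal H^{\alpha\wedge\gamma}$.

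Conditions (B.1)–(B.3) hold. Since $C=a/\rho=ds/dz$, the objects $s$, $\rho$ and $h$ are those of Section 3.

*Low and high frequencies.* Let $\bar m(s)=M[\rho_s]=\delta^{-2}m_n(s)$. Then
$$b_n=a\delta^2\sum_{j\ge0}2^{-j\alpha}I_j,\qquad I_j=\int_0^S\sin(2^js)\,\bar m'(s)\,ds=-2^j\int_0^S\cos(2^js)\,\bar m(s)\,ds+O(1).$$
By (4.1), $|\bar m'|\le K\delta^{\gamma-1}$, and $\bar m$ is bounded and $\gamma$-Hölder uniformly in $n$. Since the cosine has mean zero over each period, the two forms of $I_j$ give
$$|I_j|\le K\min(\delta^{\gamma-1},2^{j(1-\gamma)}).$$
For $T>1$, the indices with $2^j\delta\notin[1/T,T]$ therefore contribute at most
$$K\delta^{1+\alpha+\gamma}\big(T^{-\alpha}+T^{-(1-\alpha-\gamma)}\big)$$
to $|b_n|$.

*Frequencies of order $1/\delta$.* Fix $T$ and let $2^j\delta\in[1/T,T]$. Put $p=\lceil3j/4\rceil$ and $\ell=2\pi2^{-p}$. Then $\ell\to0$, and $\ell\ge\delta$ for large $n$.

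Cut $[0,S]$ at the multiples of $\ell$. On one complete window, let $c$ be the value of $\rho$ at the left endpoint. Then $\|\rho_s-c\|_*\le K\ell^\gamma$ on the window, and Lemma 4.1(iii) gives
$$\bar m(s)=\text{const}-a^2\sum_{i\ge0}2^{-i\gamma}k_c(2^i\delta)\cos(2^is)+O(\ell^{2\gamma}).$$

Multiply by $-2^j\cos(2^js)$ and integrate over the window. The terms behave as follows.

- The constant and the terms with $i\ge p$, $i\ne j$, vanish by orthogonality.
- The term $i=j$ gives $\frac12a^22^{j(1-\gamma)}k_c(2^j\delta)\,\ell$.
- The terms $i<p$ give at most $K\ell\,2^{p(1-\gamma)}$ in total, after one integration by parts.
- The remainder gives at most $K\ell\,2^j\ell^{2\gamma}\le K\ell\,2^{j(1-3\gamma/2)}$.

The last two bounds are $o(\ell\,2^{j(1-\gamma)})$. The incomplete final window contributes $O(2^j\ell)=O(2^{j/4})$, which is $o(2^{j(1-\gamma)})$ because $\gamma<1/2$. Summing over the windows and using the continuity of $k$,
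$$I_j=\tfrac12a^22^{j(1-\gamma)}\Big\{\int_0^Sk_{\rho(s)}(2^j\delta)\,ds+o(1)\Big\},$$
uniformly over these boundedly many $j$.

*Conclusion.* Letting $n\to\infty$ and then $T\to\infty$ gives $b_n=\delta^{1+\alpha+\gamma}(\Theta(n)+o(1))$, where
$$\Theta(n)=\frac{a^3}2\sum_{j\in\mathbb Z}(2^jn^{-1/3})^{1-\alpha-\gamma}\int_0^Sk_{\rho(s)}(2^jn^{-1/3})\,ds.\tag{4.11}$$
Since $0<k_c(\xi)\le K\wedge\xi^{-2}$, the series has positive terms and converges locally uniformly in $n\in(0,\infty)$. Shifting $j$ by one shows that $\Theta(8n)=\Theta(n)$. Hence $\Theta$ is continuous and bounded away from $0$ and $\infty$. The remaining assertions follow from Theorem 3.1 and the central limit theorem. □

### 4.6 Proof of Theorem 3.4

We first show that
$$\sup_{|\beta-\beta_0|\le\delta}|\nabla L_n(\beta)|=O_p(n^{1/3}).\tag{4.12}$$

Let $k_1<k_2<k_3<k_4$ index the observations nearest to $z_0-2T\delta$, $z_0-T\delta$, $z_0+T\delta$ and $z_0+2T\delta$. By (4.4) and (2.2), for large $T$ the following holds for all $|\beta-\beta_0|\le\delta$, with probability as close to one as desired:
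$$\theta_0-KT\delta\le\hat u^\beta_{k_1}<\hat u^\beta_{k_2}<\theta_0<\hat u^\beta_{k_3}<\hat u^\beta_{k_4}\le\theta_0+KT\delta.$$
There are then jumps $j\in[k_1,k_2)$ and $l\in[k_3,k_4)$.

Relax the constrained problem by dropping the order restrictions at $j$ and $l$. By (2.1), $\hat u^\beta$ solves the two outer subproblems. By (2.1) and the max–min formula, the constrained solution on $\{j+1,\dots,l\}$ takes values in $[\hat u^\beta_{j+1},\hat u^\beta_l]$, an interval that contains $\theta_0$. The concatenation of the three solutions is therefore feasible, and it is the constrained maximizer.

Thus the two fits differ at $O_p(Tn\delta)$ indices, and by at most $KT\delta$ at each. Comparing the two gradients proves (4.12).

By (4.12), the expansion (4.8) holds for $pl_0$ with an additional term $O_p(n^{1/3}|t|)$. Concavity then gives $\tilde\beta_n-\beta_0=o_p(\delta)$, as it does for $\hat\beta_n$. The definitions of the two maximizers give
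$$L_n(\tilde\beta_n)\le\mathrm{lrtpsi}_n\le L_n(\hat\beta_n).$$
By (4.12), both bounds equal $L_n(\beta_0)+o_p(1)$. □
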